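# Are shorter exposure times more informative about the incubation time distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard model for the incubation time of a disease, the moment of infection is only known to lie in an exposure interval. Shorter intervals always improve the pointwise limit of the nonparametric maximum likelihood estimator. We determine how far this extends. For a smooth functional with derivative $\psi$, the largest factor by which stochastically shorter exposure times can *increase* the efficient variance lies between $B/2$ and $3B$, where $B$ is the reverse Hölder constant of $\psi$. For the mean, the factor lies between $9/8$ and $2$, and we give an explicit expression for the variance which is correct up to a factor $2$. We also show that one exposure time distribution is better than another for all statistical purposes exactly when it arises by cutting the other's intervals into pieces, and we find the rate at which observations of one kind can be converted into observations of the other.

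## 1. Introduction

A patient is exposed to a disease during an interval $[0,E]$, where $E>0$ has distribution $G$. Given $E$, the infection time $U$ is uniform on $[0,E]$. Symptoms appear at time $S=U+V$, where the incubation time $V$ has distribution function $F$ and is independent of $(E,U)$. One observes $n$ independent copies of $(E,S)$, with distribution
$$
dQ_{F,G}(e,s)=e^{-1}\{F(s)-F(s-e)\}\,ds\,dG(e).
$$
So each incubation time is only known to lie in its *window* $(S-E,S]$.

The nonparametric maximum likelihood estimator (MLE) $\hat F_n$ was studied by Groeneboom [8, 9]. Suppose that $F$ has a positive continuous density $f$ on $[0,M]$. We call $G$ *regular* if it is concentrated on an interval $[\varepsilon,M_2]$, with $0<\varepsilon<(M\wedge M_2)/2$ and $M_2>M/2$, on which it has a strictly positive density with bounded derivative. For regular $G$, it is shown in [9] that $n^{1/3}\{\hat F_n(t)-F(t)\}$ converges to Chernoff's distribution, scaled by $(4f(t)/c_E)^{1/3}$, where
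$$
c_E=\int e^{-1}\left[\frac1{F(t)-F(t-e)}+\frac1{F(t+e)-F(t)}\right]dG(e).\tag{1.1}
$$
The mean of $\hat F_n$ and the smoothed MLE (SMLE) are shown there to be asymptotically normal. Their variances are given implicitly, through the solution $\phi$ of
$$
\int e^{-1}\left[\frac{\phi(x+e)-\phi(x)}{F(x+e)-F(x)}-\frac{\phi(x)-\phi(x-e)}{F(x)-F(x-e)}\right]dG(e)=\psi(x),\tag{1.2}
$$
where $\psi$ is the derivative of the function whose expectation is estimated. Equations of this type also govern interval censoring, case 2; see [7].

The integrand in (1.1) decreases in $e$. Hence a study with stochastically shorter exposure times has a more concentrated pointwise limit. One expects the same for the variances defined by (1.2), and indeed for any reasonable measure of precision. We ask whether this is true.

The closest earlier results concern windows of one fixed length. By Boll's theorem [3], one location experiment dominates another in the sense of Blackwell [2] exactly when the second arises from the first by adding independent noise. Lehmann [13] showed that for uniform noise this requires the ratio of the two lengths to be an integer, although the shorter length is always better in monotone decision problems. Efficient estimation of the mean with a fixed length is treated in [15]. Groeneboom and Jongbloed [10] rewrite the fixed length model as an interval censoring model, compute its score functions, and point out that it behaves differently from the model with continuously distributed lengths. We know of no comparison of two general exposure time distributions.

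In Section 2 we represent the windows as the cells of a renewal process. This gives explicit upper and lower bounds for the variances, without solving (1.2). In Section 3 we fix a functional and determine, up to a universal constant, how much shorter exposure times can hurt. The loss is bounded exactly when $\psi$ satisfies the reverse Hölder inequality of Gehring [6].

In Section 4 we fix the two exposure time distributions and consider all statistical problems at once. We characterize Blackwell's order and prove a zero-one law for Le Cam's deficiency. As a consequence, if $G$ has a nonincreasing density, asymptotically at most twice as many patients are needed to reproduce any study with longer exposure times, and the factor $2$ is sharp. The longer proofs are in the Appendix.

## 2. Explicit bounds for the variance of smooth functionals

Fix $M>0$. Let $\mathcal F$ be the set of distribution functions on $[0,M]$ with a continuous, strictly positive density on $[0,M]$. In Sections 2 and 3, all exposure time distributions satisfy
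$$
\lambda=\int e^{-1}\,dG(e)<\infty .
$$
We consider the functional $\int g\,dF$, where $g$ is absolutely continuous with derivative $\psi\in L_2[0,M]$, $\psi\ne0$. We put $\psi=0$ outside $[0,M]$.

For a bounded score $a$ with $\int a\,dF=0$, let $\phi(x)=\int_{-\infty}^xa\,dF$, and write $\Delta\phi(e,s)=\phi(s)-\phi(s-e)$. The score of an observation is $Aa=\mathbb E\{a(V)\mid E,S\}=\Delta\phi/\Delta F$. Its second moment is
$$
I_G(\phi)=\int e^{-1}\int\frac{(\Delta\phi)^2}{\Delta F}\,ds\,dG(e),
$$
where $0/0=0$. Since $\int ga\,dF=-\int\psi\phi\,dx$, the information bound [16] for the functional is
$$
\sigma^2(F,G)=\sup_\phi\Big\{-2\int\psi\phi\,dx-I_G(\phi)\Big\}=\sup_\phi\frac{\big(\int\psi\phi\,dx\big)^2}{I_G(\phi)}.\tag{2.1}
$$
The Euler equation of (2.1) is (1.2). For $\psi\equiv1$ and regular $G$, $\sigma^2(F,G)$ is the asymptotic variance of $\sqrt n\int x\,d\hat F_n(x)$; see [9, Section 7].

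Let $\Gamma$ be a stationary renewal process on $\mathbb R$, independent of $V$, with spacing distribution $\lambda^{-1}e^{-1}dG(e)$. It has intensity $\lambda$ and divides the line into cells $(l,s]$. The cell containing a given point has the length-biased distribution, which is $G$, and the point is uniformly located in it. So we may take the window $(S-E,S]$ to be the cell containing $V$. Then $Aa$ is the $F$-average of $a$ over that cell. Two points at distance $d$ lie in different cells with probability
$$
\gamma_G(d)=\int\min(1,d/e)\,dG(e).
$$
If $G=\delta_e$, then $\Gamma$ is a uniformly shifted lattice, and we recover the representation in [10].

Define
$$
g_\Gamma(v)=g(0)+\lambda^{-1}\sum_{x\in\Gamma\cap[0,v)}\psi(x),\qquad m_G(v,v')=\mathbb E\{g_\Gamma(v)-g_\Gamma(v')\}^2 .
$$
The function $g_\Gamma$ is constant on cells, and $\mathbb E g_\Gamma(v)=g(v)$.

**Lemma 2.1.** *Let $J=[v',v)\subset[0,M]$ have length $d>0$. Then*
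$$
m_G(v,v')\le\frac{3d}{\gamma_G(d)}\int_J\psi^2\,dx .
$$
*If $\psi\equiv1$, the factor $3$ can be replaced by $2$. If in addition $G$ is degenerate, it can be replaced by $9/8$.*

*Proof.* Let $(T_j)_{j\in\mathbb Z}$ be the renewal sequence with $T_0=0$ and spacings $X_j=T_j-T_{j-1}$. Its mean measure $R$ is symmetric. By Campbell's formula and $2\psi(x)\psi(x')\le\psi(x)^2+\psi(x')^2$,
$$
m_G(v,v')=\lambda^{-1}\int_J\psi(x)\int(\psi1_J)(x+z)\,dR(z)\,dx\le\lambda^{-1}\int_J\psi(x)^2R(J-x)\,dx .
$$
For $y=v-x$ we have $R(J-x)\le R[0,y]+R[0,d-y]$.

We bound the renewal function by truncation, as in [4]. Let $N=\min\{j:T_j>y\}$, so that $\mathbb EN=R[0,y]$. Since $\mathbb E(X_1\wedge d)=\gamma_G(d)/\lambda$, Wald's identity gives
$$
R[0,y]\,\gamma_G(d)/\lambda=\mathbb E\sum_{j=1}^N(X_j\wedge d)\le y+d .
$$
Adding the same bound for $d-y$ yields $R(J-x)\le3\lambda d/\gamma_G(d)$, which proves the first statement.

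For $\psi\equiv1$ we have $m_G(v,v')\le2\lambda^{-1}\int_0^dR[0,y]\,dy$. The first point of $\Gamma$ to the right of $0$ has the nonincreasing density $\gamma_G'$. Conditioning on this point and using Chebyshev's integral inequality, we find
$$
\lambda d=\int_0^dR[0,d-u]\,\gamma_G'(u)\,du\ge\frac{\gamma_G(d)}d\int_0^dR[0,y]\,dy .
$$
This proves the second statement.

Finally, let $\psi\equiv1$ and $G=\delta_e$, and let $\vartheta$ be the fractional part of $x=d/e$. Then
$$
m_{\delta_e}(v,v')=d^2+e^2\vartheta(1-\vartheta).\tag{2.2}
$$
For $x\le1$ this equals $de=d^2/\gamma_{\delta_e}(d)$. For $x\ge1$ we have $\gamma_{\delta_e}(d)=1$ and $\vartheta(1-\vartheta)\le x^2/8$. Indeed, on $[1,2]$ this inequality reads $(3x-4)^2\ge0$, and for $x\ge2$ it is obvious. ∎

Since $d/\gamma_G(d)$ is nondecreasing, the lemma shows that $v\mapsto g_\Gamma(v)$ is continuous in mean square. So $m_G$ is bounded and continuous. From now on $V'$ is an independent copy of $V$.

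**Lemma 2.2.** *We have $\sigma^2(F,G)\le\frac12\mathbb E\,m_G(V,V')$, with equality if $G$ is degenerate.*

*Proof.* Put $Z=g_\Gamma(V)-\int g_\Gamma\,dF$, so that $\mathbb EZ^2=\frac12\mathbb E\,m_G(V,V')$. Since $Z$ depends only on $\Gamma$ and the cell of $V$,
$$
\int ga\,dF=\mathbb E\{Z\,a(V)\}=\mathbb E\{Z\,Aa\}.
$$
The inequality now follows from Cauchy–Schwarz.

Let $G=\delta_e$. There is a $c>0$ such that $F(s)-F(s-e)\ge cF(s)$ and $F(s+e)-F(s)\ge c\{1-F(s)\}$ on $[0,M]$. So the first criterion in (2.1) is continuous for the norm given by $\|\phi\|^2=\int_0^M\phi^2/\{F(1-F)\}\,dx$. Smooth functions with compact support in $(0,M)$ are dense for this norm, and they correspond to the scores $a=\phi'/f$. Hence every $\phi$ of finite norm which vanishes outside $(0,M)$ may be used in (2.1).

Take $\phi(s)=\operatorname{cov}_F\big(1_{\{V\le s\}},g_\Gamma(V)\big)$, computed for the lattice $\Gamma=s+e\mathbb Z$. It has finite norm, because $\phi(s)^2\le F(s)\{1-F(s)\}\operatorname{var}_F(g_\Gamma)$. For each lattice,
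$$
\sum_{s\in\Gamma}\frac{(\Delta\phi)^2}{\Delta F}(e,s)=\operatorname{var}_F(g_\Gamma)=-e\sum_{s\in\Gamma}\psi(s)\phi(s).
$$
Averaging over the shift gives $I_G(\phi)=\mathbb EZ^2=-\int\psi\phi\,dx$, and hence equality. ∎

Let $B(\psi)$ be the smallest constant $B$ such that
$$
|J|\int_J\psi^2\,dx\le B\Big(\int_J\psi\,dx\Big)^2\qquad\text{for all intervals }J\subset[0,M],\tag{2.3}
$$
with $B(\psi)=\infty$ if there is none. Inequality (2.3) is the reverse Hölder inequality with exponent $2$.

**Theorem 2.1.** *For $F\in\mathcal F$, let*
$$
\tau^2(F,G)=\frac12\,\mathbb E\,\frac{\{g(V)-g(V')\}^2}{\gamma_G(|V-V'|)} .
$$
*Then*
$$
\tau^2(F,G)\le\sigma^2(F,G)\le3B(\psi)\,\tau^2(F,G).
$$
*For the mean, $3B(\psi)$ can be replaced by $2$, and by $9/8$ if $G$ is degenerate.*

*Proof.* The upper bounds follow from Lemmas 2.1 and 2.2. For the lower bound, take $\eta>0$ and define the bounded antisymmetric kernel
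$$
k(v,v')=\frac{g(v)-g(v')}{\gamma_G(|v-v'|)}\,1_{\{|v-v'|>\eta\}} .
$$
The score $a(v)=\int k(v,v')\,dF(v')$ has mean zero, and
$$
\int ga\,dF=\tfrac12\mathbb E\big[k(V,V')\{g(V)-g(V')\}\big]=:\tau_\eta^2 .
$$

Let $\tilde k$ equal $k$ if $v$ and $v'$ are in different cells of $\Gamma$, and $0$ otherwise. Put $\tilde a(v)=\int\tilde k(v,v')\,dF(v')$. By antisymmetry, $a$ and $\tilde a$ have the same $F$-integral over every cell. Hence $\mathbb E(Aa)^2\le\mathbb E\tilde a(V)^2$.

Given $\Gamma$, the Hoeffding projection [11] of $\tilde k(V,V')$ is $\tilde a(V)-\tilde a(V')$. Therefore
$$
2\,\mathbb E\tilde a(V)^2\le\mathbb E\tilde k(V,V')^2=\mathbb E\big[k(V,V')^2\gamma_G(|V-V'|)\big]=2\tau_\eta^2 .
$$
So $\sigma^2(F,G)\ge2\tau_\eta^2-\tau_\eta^2$, and we let $\eta\downarrow0$. ∎

**Remark 2.1.** For the mean, the lower bound is exact if $E\ge M$. In that case $\gamma_G(d)=\lambda d$ and $m_G=d/\lambda$, and we obtain the current status variance $\lambda^{-1}\int F(1-F)\,dx$. At the other extreme, $\tau^2$ tends to $\operatorname{var}(V)$ as the exposure times tend to zero.

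## 3. The effect of shorter exposure times on a smooth functional

We write $G\le_{st}H$ if $G$ is stochastically smaller than $H$, and define
$$
\Lambda(\psi)=\sup\left\{\frac{\sigma^2(F,G)}{\sigma^2(F,H)}:\ F\in\mathcal F,\ G\le_{st}H\right\}.
$$
If shorter exposure times were always better, $\Lambda(\psi)$ would equal $1$.

**Theorem 3.1.**

1. *For every nonzero $\psi\in L_2[0,M]$,*
$$
\tfrac12B(\psi)\le\Lambda(\psi)\le3B(\psi).
$$
*In particular, $\Lambda(\psi)$ is finite if and only if $\psi$ satisfies a reverse Hölder inequality (2.3).*
2. *For the mean, $9/8\le\Lambda\le2$. If we restrict to pairs for which $G$ is concentrated on $(0,e_0]$ and $H$ on $[e_0,\infty)$ for some $e_0$, the supremum is exactly $9/8$.*

*The lower bounds on $\Lambda$ remain valid if $G$ and $H$ are required to be regular.*

*Proof of the upper bounds.* If $G\le_{st}H$, then $\gamma_G\ge\gamma_H$. So $\tau^2(F,G)\le\tau^2(F,H)\le\sigma^2(F,H)$, and Theorem 2.1 gives the constants $3B(\psi)$ and $2$. Since $I_G$ is linear in $G$, (2.1) also gives
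$$
\sigma^2(F,G)\le\int\sigma^2(F,\delta_e)\,dG(e).\tag{3.1}
$$
For the mean and a pair separated by $e_0$, the right side is at most $\frac98\tau^2(F,\delta_{e_0})\le\frac98\tau^2(F,H)$. ∎

The lower bounds are proved in Section 6.1.

**Example 3.1.** For the $j$th moment, $\psi$ is nondecreasing and its average over any interval is at least $1/j$ times its maximum there. So $B\le j$ and $\Lambda\le3j$, whatever $M$ is. For the Laplace transform, $g(v)=\exp(-\beta v)$, direct calculation gives $B=\frac12\beta M\coth(\frac12\beta M)$, so the possible loss grows linearly in $M$.

If $\psi$ changes sign or vanishes on an interval, then $B=\infty$. The loss is therefore unbounded for the restricted mean, $\psi=1_{[0,b)}$ with $b<M$, which plays a central role in the proofs of [9].

**Example 3.2.** Large losses also occur for any fixed $F\in\mathcal F$. The SMLE at $t\in(0,M)$ with bandwidth $h$ corresponds to $\psi(x)=-h^{-1}K((t-x)/h)$, where $K$ is a bounded probability density on $[-1,1]$. If $2h<e$, Lemma 2.2 gives
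$$
\sigma^2(F,\delta_e)=e\int\psi^2F(1-F)\,dx .
$$
Now let $H$ be uniform on $[e,2e]$, and put $\tilde\psi(x)=\int\psi(x+e')\,dH(e')$, so that $|\tilde\psi|\le1/e$. Then
$$
\int\psi\phi\,dx=\iint\psi(s)\,\Delta\phi(e',s)\,ds\,dH(e')+\int\tilde\psi\phi\,dx .
$$
Apply Cauchy–Schwarz to the first term, and Lemmas 2.1 and 2.2 to the second. This yields $\sigma(F,H)\le2e\|f\|_\infty^{1/2}\|\psi\|_2+C$, with $C$ independent of $h$. Thus
$$
\liminf_{h\downarrow0}\frac{\sigma^2(F,\delta_e)}{\sigma^2(F,H)}\ge\frac{F(t)\{1-F(t)\}}{4e\|f\|_\infty}.
$$
This is large for small $e$, although every window of the second study is longer than every window of the first.

## 4. Characterization of the more informative exposure time distributions

In this section $G$ and $H$ are arbitrary distributions on $(0,\infty)$, and $F$ ranges over all distributions on $[0,\infty)$. Le Cam's deficiency [12] of $n$ observations under $G$ with respect to $n'$ observations under $H$ is
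$$
\delta_{n,n'}(G,H)=\inf_T\sup_F\big\|TQ_{F,G}^{\,n}-Q_{F,H}^{\,n'}\big\| .
$$
Here $T$ runs over Markov kernels, and the total variation distance takes values in $[0,1]$. By Scheffé's lemma, $F\mapsto Q_{F,G}$ is continuous from the weak topology to total variation. So the deficiency does not change if $F$ is required to have a positive continuous density on some interval $[0,M]$.

**Definition 4.1.** Take an interval whose length has distribution $H$. Cut it, in any random way, into finitely or countably many subintervals whose lengths add up to its length. Choose a uniform point in the interval. The distribution of the length of the piece containing this point is called a *fragmentation* of $H$.

Let $\mathcal W$ be the set of Lipschitz functions $w:[0,\infty)\to[0,\infty)$ with compact support which satisfy $w(0)=0$ and $w(x+y)\le w(x)+w(y)$. Put $w_G=\int e^{-1}w(e)\,dG(e)$ and
$$
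r(G,H)=\inf\{w_G/w_H:\ w\in\mathcal W,\ w_H>0\}.
$$
The functions $w(e)=e\wedge(L-e)_+$, with $L\to\infty$, show that $r(G,H)\le1$.

**Theorem 4.1.**

1. *$r(G,H)$ is the largest $r\ge0$ such that $rG'\le G$, as measures, for some fragmentation $G'$ of $H$.*
2. *If $n\to\infty$ and $n'/n\to c\in(0,\infty)$, then*
$$
\delta_{n,n'}(G,H)\longrightarrow\begin{cases}0,&c<r(G,H),\\1,&c>r(G,H).\end{cases}
$$

The proof is in Section 6.2. The distributions $F$ used there for $c>r(G,H)$ have supports that grow with $n$, so that part is a worst-case statement. Part 1 rests on a duality argument in the style of Strassen [14].

We describe here the randomization behind the positive half of part 2. In Definition 4.1, let $[0,E']$ be the interval, $U'$ the uniform point, and $(Y,Y+E]$ the piece containing it. Given $E$, the variable $U=U'-Y$ is uniform on $[0,E]$ and independent of $(E',Y)$. So if $(E,S)$ is an observation under the fragmentation $G'$, we can draw $(E',Y)$ from its conditional distribution given $E$, and obtain
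$$
(E',S+Y)\sim Q_{F,H}\qquad\text{for every }F.\tag{4.1}
$$

**Corollary 4.1.** *The following are equivalent:*

- *$G$ is a fragmentation of $H$;*
- *$w_G\ge w_H$ for all $w\in\mathcal W$;*
- *$\delta_{n,n}(G,H)=0$ for all $n$;*
- *$\delta_{n,n}(G,H)=0$ for some $n$.*

*Moreover, in the setting of Section 2, $r(G,H)\,\sigma^2(F,G)\le\sigma^2(F,H)$ for all $F$ and $\psi$.*

*Proof.* The first two statements are equivalent by part 1 of the theorem, and they imply the third by (4.1). If $\delta_{n,n}=0$, then $\delta_{jn,jn}\le j\delta_{n,n}=0$ for all $j$, and part 2 gives $r(G,H)=1$.

For the last claim, (4.1) and Jensen's inequality give $I_{G'}\ge I_H$. Hence $I_G\ge r(G,H)I_H$, and we apply (2.1). ∎

**Example 4.1.** We have $r(\delta_e,\delta_{e'})=1$ if $e'/e$ is an integer, which is Lehmann's case, and $r(\delta_e,\delta_{e'})=0$ otherwise.

Next let $G$ be uniform on $[1,30]$, as in the simulations of [9], and let $H$ be the law of $\max(E,3/2)$. An interval of length $3/2$ either remains whole or produces a piece shorter than $1$. So no fragmentation of $H$ is absolutely continuous with respect to $G$, and $r(G,H)=0$, although $G\le_{st}H$.

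The last construction works for every regular $G$. The situation is different if very short exposure times are sufficiently common.

**Theorem 4.2.** *Let $G$ have a density $f_E$ on $(0,\infty)$.*

1. *If $f_E(e)/e$ is nonincreasing, then $G$ is a fragmentation of the law of $cE$, for every $c>1$.*
2. *If $f_E$ is nonincreasing, then $r(G,H)\ge1/2$ whenever $G\le_{st}H$. For $G$ uniform on $[0,1]$, the constant $1/2$ cannot be improved.*

*Proof.* For $w\in\mathcal W$, put $\bar w(b)=2b^{-2}\int_0^bw(x)\,dx$. Integrating $w(b)\le w(x)+w(b-x)$ over $[0,b]$ gives $w(b)/b\le\bar w(b)$. Since $\bar w'(b)=2b^{-1}\{w(b)/b-\bar w(b)\}$, it follows that $\bar w$ is nonincreasing.

In case 1, $G$ is a mixture of the distributions with density $2e/b^2$ on $[0,b]$, for which $w_G=\bar w(b)$. Multiplying $E$ by $c$ replaces $b$ by $cb$, so Corollary 4.1 applies.

In case 2,
$$
w_H\le\int\bar w\,dH\le\int\bar w\,dG=\int_0^\infty w(x)\int_x^\infty2e^{-2}f_E(e)\,de\,dx\le2w_G .
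$$
For sharpness, let $w(e)$ be the distance from $e$ to $\eta\mathbb Z$, multiplied by a nonincreasing Lipschitz cutoff which equals $1$ on $[0,2]$. Then $w\in\mathcal W$. Let $H$ be obtained by rounding $E$ up to the next odd multiple of $\eta/2$. As $\eta\downarrow0$,
$$
w_G=\tfrac14\eta\log(1/\eta)+O(\eta),\qquad w_H\ge\frac\eta2\int_0^1\frac{de}{e+\eta}\ge\tfrac12\eta\log(1/\eta).\qquad∎
$$

## 5. Conclusion

The monotonicity of the constant $c_E$ in the Chernoff limit does not carry over to smooth functionals. It survives up to a bounded factor exactly for those functionals whose derivative satisfies a reverse Hölder inequality. These include the moments, but not the restricted mean or the kernel-smoothed distribution function at a fixed bandwidth. The ordering which guarantees an improvement in every problem is fragmentation, and the loss in its absence is measured by $r(G,H)$.

For the mean, we obtained the sharp constant $9/8$ when the supports of the two exposure time distributions are separated. We have not determined whether $9/8$ is also the constant under stochastic ordering alone. Our upper bound in that case is $2$.

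## 6. Appendix

### 6.1. Proof of the lower bounds in Theorem 3.1

Let $J=(x,y)$, with $0<x<y<M$, and let $d=y-x$. Choose $F_j\in\mathcal F$ converging weakly to $\frac12(\delta_x+\delta_y)$. By Lemma 2.2 and the continuity of $m_{\delta_e}$,
$$
\lim_j\sigma^2(F_j,\delta_e)=\tfrac14m_{\delta_e}(x,y)=\frac e4\int_0^e\Big\{\sum_{i\in\mathbb Z}(\psi1_J)(z+ie)\Big\}^2dz .\tag{6.1}
$$
If the exposure times have a density, the Riemann sum in (6.1) can be replaced by the integral.

**Lemma 6.1.** *Let $H$ have a continuous density with compact support in $(0,d/2)$. Then*
$$
\limsup_j\sigma^2(F_j,H)\le\tfrac14\Big(\int_J\psi\Big)^2 .
$$

*Proof.* Let $d\mu=e^{-1}dH(e)\,ds$. Let $W_x$ and $W_y$ be the sets of pairs $(e,s)$ whose window contains $x$ and $y$, respectively, and let $W$ be the remaining pairs. The sets $W_x$ and $W_y$ are disjoint and have $\mu$-measure $1$. We first show that for $\phi\in L_2[0,M]$, extended by zero,
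$$
\inf_{b\in\mathbb R}\|\phi-b1_J\|_2^2\le C\int_W(\Delta\phi)^2\,d\mu ,\tag{6.2}
$$
where $C$ denotes constants not depending on $\phi$.

For $z<x$ we have $\phi(z)=\sum_{i\ge0}\Delta\phi(e,z-ie)$. The number of nonzero terms is bounded, and all these windows belong to $W$. This bounds $\int_0^x\phi^2$, and $\int_y^M\phi^2$ is treated in the same way.

For the part inside $J$, choose $[e_1,e_2]$ on which the density of $H$ stays away from zero. Divide $J$ into equal intervals $J_i$ of length at most $(e_2-e_1)/3$. Since $e_2<d/2$, for each $i$ there is an interval $J_i'\subset J$ of the same length such that all distances between points of $J_i'$ and points of $J_i\cup J_{i+1}$ lie in $[e_1,e_2]$. If $b_i$ is the average of $\phi$ over $J_i'$, Jensen's inequality gives
$$
\int_{J_i\cup J_{i+1}}(\phi-b_i)^2\le C\int_W(\Delta\phi)^2\,d\mu .
$$
Consecutive unions overlap, so $(b_i-b_{i+1})^2$ satisfies a bound of the same form. Taking $b=b_1$ proves (6.2).

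Now put $c=\int_J\psi$. The linear functional
$$
\ell(\phi)=-\int\psi\phi-\frac c2\int_{W_y}\Delta\phi\,d\mu+\frac c2\int_{W_x}\Delta\phi\,d\mu
$$
is continuous on $L_2[0,M]$ and vanishes at $1_J$. By (6.2) and the theorems of Hahn–Banach and Riesz, $\ell(\phi)=\int_W\theta\,\Delta\phi\,d\mu$ for some $\theta\in L_2(W,\mu)$. Extend $\theta$ by $c/2$ on $W_y$ and $-c/2$ on $W_x$. Then $-\int\psi\phi=\int\theta\,\Delta\phi\,d\mu$ for all $\phi$, and Cauchy–Schwarz gives
$$
\sigma^2(F_j,H)\le\int\theta^2\,\Delta F_j\,d\mu .
$$
Almost everywhere, $\Delta F_j$ tends to $0$ on $W$ and to $1/2$ on $W_x\cup W_y$. So the right side tends to $c^2/4$ by dominated convergence. ∎

Let $\Lambda'\le\Lambda(\psi)$ be the supremum over regular pairs. We may assume that it is finite. We claim that
$$
\sigma^2(F,\delta_e)\le\Lambda'\,\sigma^2(F,H)\tag{6.3}
$$
whenever $F\in\mathcal F$ and $H$ has a smooth density with compact support in $(e,M)$.

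To see this, let $H_0$ be uniform on $[e/2,M]$, and let $\tilde G_\zeta$ have a smooth density with support in $[e-\zeta,e]$. For small $\zeta$, the distributions
$$
G_\zeta=(1-\zeta)\tilde G_\zeta+\zeta H_0,\qquad H_\zeta=(1-\zeta)H+\zeta H_0
$$
are regular and satisfy $G_\zeta\le_{st}H_\zeta$. For a bounded score, $e'\mapsto I_{\delta_{e'}}(\phi)$ is bounded and continuous. So (2.1) gives $\liminf_{\zeta\downarrow0}\sigma^2(F,G_\zeta)\ge\sigma^2(F,\delta_e)$. It also gives $\sigma^2(F,H_\zeta)\le\sigma^2(F,H)/(1-\zeta)$, and (6.3) follows.

*Part 1.* Combining (6.1), (6.3) and Lemma 6.1, we obtain
$$
e\int_0^e\Big\{\sum_{i\in\mathbb Z}(\psi1_J)(z+ie)\Big\}^2dz\le\Lambda'\Big(\int_J\psi\Big)^2,\qquad0<e<d/2 .\tag{6.4}
$$
Suppose that $\int_J\psi=0$. Then the periodic sum in (6.4) vanishes almost everywhere, so the Fourier transform of $\psi1_J$ vanishes at $2\pi/e$ for all $e<d/2$. This transform is entire, hence $\psi=0$ almost everywhere on $J$.

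Thus $g(x)=g(y)$ implies that $g$ is constant on $[x,y]$. A continuous function with this property is monotone, so $\psi$ has a constant sign. The left side of (6.4) is then at least $e\int_J\psi^2$. Letting $e\uparrow d/2$ gives (2.3) with $B=2\Lambda'$. Intervals with an endpoint at $0$ or $M$ follow by a limit.

*Part 2.* Take $\psi\equiv1$ and $e=3d/4$. By (2.2), the limit in (6.1) equals $\frac98\cdot\frac14d^2$. Let $H$ have a smooth density concentrated near $d$. By (3.1) and (2.2), $\limsup_j\sigma^2(F_j,H)$ is bounded by a quantity which tends to $\frac14d^2$ as the support of $H$ shrinks to $d$. The pair $(\delta_e,H)$ is separated, so the supremum over separated pairs is at least $9/8$. By (6.3), also $\Lambda'\ge9/8$. ∎

### 6.2. Proof of Theorem 4.1

*Part 1.* If $e=\sum_je_j$, subadditivity and continuity give $w(e)\le\sum_jw(e_j)$. Hence $w_{G'}\ge w_H$ for every fragmentation $G'$ of $H$. So $rG'\le G$ implies $r\le r(G,H)$.

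Conversely, let $r=r(G,H)$, which we may assume to be positive. Let $\mathcal P$ be the space of mass partitions [1], that is, of sequences $p_1\ge p_2\ge\dots\ge0$ with $\sum p_j\le1$. It is compact under coordinatewise convergence. The set $\Pi$ of probability measures on $(0,\infty)\times\mathcal P$ with first marginal $H$ is convex and weakly compact. For a nonnegative Lipschitz function $u$ on $[0,\infty)$ with compact support, put
$$
\hat u(e,p)=u(0)+\sum_jp_j\{u(ep_j)-u(0)\}.
$$
This function is bounded, and it is continuous because $p_j\le1/j$.

Let $w(e)$ be the infimum of $\sum_je_ju(e_j)$ over finite decompositions $e=\sum_je_j$. Then $w$ is subadditive and $0\le w(e)\le eu(e)$. Rescaling the pieces shows that $w$ inherits the Lipschitz constant of $e\mapsto eu(e)$. So $w\in\mathcal W$. In the infimum it suffices to use rational proportions $e_j/e$, so near-minimizers can be chosen measurably in $e$. Therefore
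$$
r\min_{\pi\in\Pi}\int\hat u\,d\pi\le r\,w_H\le w_G\le\int u\,dG .
$$

The expression $r\int\hat u\,d\pi-\int u\,dG$ is affine in each of $u$ and $\pi$, and continuous in $\pi$ on a compact convex set. Under these conditions, the minimum over $\pi$ and the supremum over $u$ may be interchanged [5]. So there is a single $\pi$ with $r\int\hat u\,d\pi\le\int u\,dG$ for all $u$. This says that $rG'\le G$, where
$$
G'=\int\Big\{\sum_jp_j\delta_{ep_j}+\Big(1-\sum_jp_j\Big)\delta_0\Big\}\,d\pi(e,p).
$$
As $G$ has no atom at $0$, we have $\sum p_j=1$ almost surely. Hence $G'$ is a fragmentation of $H$.

*Part 2, $c<r$.* Retain each observation with probability $r\,(dG'/dG)(E_i)$. The number retained is binomial $(n,r)$, so it exceeds $n'$ with probability tending to one. The retained observations form a sample from $Q_{F,G'}$, and we apply (4.1) to the first $n'$ of them.

*Part 2, $c>r$.* Choose $w\in\mathcal W$ with $w_G<c\,w_H$, and let $C$ be its Lipschitz constant. Extend $w$ by $w(z)=C|z|$ for $z<0$. Then
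$$
w(z+e)-w(z)\le w(e),\qquad z\in\mathbb R,\ e\ge0 .\tag{6.5}
$$
For $z\ge0$ this is subadditivity, and for $z<0$ it follows from the Lipschitz property. Fix a version of $w'$ bounded by $C$. Take $L$ so large that $w(L)=0$ and
$$
\alpha:=w_G+C\int\min(1,e/L)\,dG(e)\ <\ \beta:=c\int(1-e/L)_+\,e^{-1}w(e)\,dH(e).
$$

Consider the $N=n^3$ blocks $[2kL,(2k+1)L]$, $k=1,\dots,N$. Let the $v_k$ be independent and uniform on these blocks, and let $F=N^{-1}\sum_k\delta_{v_k}$. For a list of $n'$ windows, define
$$
D=\sum_kw'(v_k-l_k).
$$
The sum runs over the blocks which contain at least one window of the list, and $l_k$ is the left endpoint of the first such window. In samples of size $n$ or $n'$, the incubation times come from distinct blocks with probability tending to one. We condition on their block labels and assume that these are distinct.

Suppose first that the list is a sample from $Q_{F,H}$. Then $D$ is a sum of $n'$ independent bounded contributions, one for each patient. Given $E=e$, the pair $(V,S)$ has density $1/(Le)$ on its support, and the integral of $w'(v-l)$ over a window $(l,l+e]$ is $w(e)$. So each contribution has mean $\beta/c$, and $D/n\to\beta$ in probability.

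Suppose next that the list is obtained by applying a Markov kernel $T$ to a sample of size $n$ from $Q_{F,G}$. Condition also on this sample and on the list. The $v_k$ are then independent, and $v_k$ is uniform on an interval $J_k$. This interval is the whole block if no patient came from it, and otherwise it is the intersection of the block with that patient's window. By (6.5), whatever $l_k$ is, the conditional mean of $w'(v_k-l_k)$ is at most $w(|J_k|)/|J_k|$.

These bounds are nonnegative, and they vanish for unobserved blocks. For the $n$ observed blocks they are independent and bounded by $C$. Their mean is at most $\alpha$, because a window of length $e$ leaves its block with probability $\min(1,e/L)$. The conditional variance of $D$ is at most $C^2n'$. So, by Chebyshev's inequality,
$$
\mathbb P\{D/n>(\alpha+\beta)/2\}\longrightarrow0,\qquad\text{uniformly in }T .
$$

For fixed $(v_k)$, the event $\{D/n>(\alpha+\beta)/2\}$ is a set of lists. Averaged over $(v_k)$, the difference between its probabilities under $Q_{F,H}^{\,n'}$ and $TQ_{F,G}^{\,n}$ tends to one, uniformly in $T$. Hence $\delta_{n,n'}(G,H)\to1$. ∎

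## References

[1] Bertoin, J. (2006). *Random Fragmentation and Coagulation Processes.* Cambridge University Press.

[2] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**, 265–272.

[3] Boll, C. (1955). *Comparison of Experiments in the Infinite Case.* Ph.D. thesis, Stanford University.

[4] Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* **185**, 371–381.

[5] Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

[6] Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* **130**, 265–277.

[7] Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.* **27**, 627–674.

[8] Groeneboom, P. (2021). Estimation of the incubation time distribution for COVID-19. *Statist. Neerlandica* **75**, 161–179.

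[9] Groeneboom, P. (2022). Nonparametric estimation of the incubation time distribution. arXiv:2205.04399.

[10] Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

[11] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

[12] Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35**, 1419–1455.

[13] Lehmann, E. L. (1988). Comparing location experiments. *Ann. Statist.* **16**, 521–533.

[14] Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439.

[15] van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

[16] van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19**, 178–204.
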